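# Short Proofs for Geometric Inference on Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Phillips, Wang and Zheng showed that the Gaussian kernel distance is distance-like, that its sublevel sets satisfy a reconstruction theorem, and that a weighted Vietoris–Rips filtration approximates its persistence diagram. We give short, self-contained proofs of stronger statements. Reconstruction follows from interpolating between two smooth functions, and yields an isotopy in place of a homotopy equivalence. The approximation theorem follows from the triangle inequality, without the nerve lemma, the Čech–Rips interleaving or the stability theorem for persistence diagrams. For the point set of the original paper, the approximation factor drops from about $16$ to $\sqrt3$. An explicit point set, computable in $O(n^2d)$ time for any $n$ points in $\mathbb R^d$, achieves the factor $4$.

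## 1 Introduction

Topological data analysis often describes a point cloud through the sublevel sets of a function. The distance to the nearest data point is a poor choice for noisy data, since one outlier can change it greatly. Chazal, Cohen-Steiner and Mérigot [4] replaced it by the distance to a measure. Phillips, Wang and Zheng [12, 14] carried that theory over to the kernel distance, whose sublevel sets are the superlevel sets of a kernel density estimate.

Their proofs pass through general results made for nonsmooth functions and for power distances on metric spaces. Two features of the kernel distance make these results unnecessary. Its square is smooth, and it measures the distance to a single point of a Hilbert space.

### 1.1 Kernels and the Kernel Distance

All measures are Borel probability measures on $\mathbb R^d$. A point stands for its Dirac mass, and a finite set $P$ for its empirical measure. For $\sigma>0$, put

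$$K(p,x)=\sigma^2e^{-\|p-x\|^2/2\sigma^2},\qquad \mathrm{KDE}_\mu(x)=\int K(p,x)\,d\mu(p),\qquad \kappa(\mu,\nu)=\iint K\,d\mu\,d\nu .$$

The *kernel distance* is $D_K(\mu,\nu)=\sqrt{\kappa(\mu,\mu)+\kappa(\nu,\nu)-2\kappa(\mu,\nu)}$. We study the function

$$d^K_\mu(x)=D_K(\mu,x)=\sqrt{c_\mu^2-2\,\mathrm{KDE}_\mu(x)},\qquad c_\mu=\sqrt{\kappa(\mu,\mu)+\sigma^2}\le\sqrt2\,\sigma .$$

We use the standard lifting to a Hilbert space. Define $\phi(x)\in L^2(\mathbb R^d)$ by $\phi(x)(z)=\sigma(2/\pi\sigma^2)^{d/4}e^{-\|z-x\|^2/\sigma^2}$, and let $\Phi(\mu)=\int\phi\,d\mu$. Completing the square gives $\langle\phi(p),\phi(x)\rangle=K(p,x)$. Hence $D_K(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|$, and $D_K$ satisfies the triangle inequality. For two points,

$$D_K(x,y)^2=2\sigma^2\bigl(1-e^{-\|x-y\|^2/2\sigma^2}\bigr)\le\|x-y\|^2. \tag{1}$$

In particular, a closed $D_K$-ball in $\mathbb R^d$ is a Euclidean ball or all of $\mathbb R^d$, so it is convex.

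### 1.2 Geometric Inference with the Kernel Distance: A Review

**Reconstruction.** For $f:\mathbb R^d\to[0,\infty)$, write $(f)^r=\{x: f(x)\le r\}$. Following [4], for $\alpha\in[0,1]$ a point $x$ is *$\alpha$-critical* if

$$f(x+h)^2\le f(x)^2+2\alpha\|h\|f(x)+\|h\|^2\quad\text{for all }h\in\mathbb R^d .$$

*Critical* means $0$-critical. The *$\alpha$-reach*, $\mathrm{reach}_\alpha(f)$, is the supremum of those $R$ for which no $\alpha$-critical point has $0<f(x)<R$. We call two sets *isotopic* if a smooth isotopy of $\mathbb R^d$ carries one onto the other. Isotopic sets are homeomorphic, hence homotopy equivalent.

The reconstruction theorem of [12] is proved by checking that $d^K_\mu$ is distance-like and then appealing to [4], which extends work of Chazal, Cohen-Steiner and Lieutier [3]. That argument uses gradient flows of nonsmooth semiconcave functions, a nonsmooth isotopy lemma, stability of critical points, and a comparison of nested sublevel sets.

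**Weighted Rips complexes.** For a finite set $Q\subset\mathbb R^d$, a point $q\in Q$ and $t\ge0$, let

$$B_q(t)=\{x\in\mathbb R^d: D_K(q,x)^2+d^K_\mu(q)^2\le t^2\}.$$

The complex $R_t(Q,d^K_\mu)$ has as vertices the $q\in Q$ with $d^K_\mu(q)\le t$. A set of vertices spans a simplex when their balls $B_q(t)$ meet pairwise.

Homology is taken over a field. A filtration $\{F_t\}$ is *tame* if $H_k(F_s)\to H_k(F_t)$ has finite rank for all $k$ and all $s<t$. We need only the basic property of its persistence diagram [5]. In degree $k$, the diagram is a multiset of pairs $(b,e)$ with $b<e\le\infty$ such that, for all $s<t$,

$$\#\{(b,e): b<s,\ e>t\}\ \le\ \operatorname{rank}\bigl(H_k(F_s)\to H_k(F_t)\bigr)\ \le\ \#\{(b,e): b\le s,\ e\ge t\}. \tag{2}$$

We write $\mathrm{Dgm}(f)$ for the diagram of $\{(f)^t\}$, and $d_B^{\ln}$ for the bottleneck distance in the coordinates $(\ln b,\ln e)$.

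Phillips, Wang and Zheng take $Q=P\cup\{\hat p_+\}$, where $\hat p_+$ minimizes $d^K_P$ up to a factor $1+\delta$. They bound the distance between the two diagrams by $\ln16$ in [14], and by $\ln(2\sqrt{71})$ with $\delta=1/2$ in [12]. Their proof adapts that of Buchet, Chazal, Oudot and Sheehy [2]. It compares $d^K_P$ with a power distance, then applies the persistent nerve lemma, the Čech–Rips interleaving and the stability theorem. Their running time for finding $\hat p_+$ is exponential in $d$ and depends on the spread and concentration of $P$.

Later work studies dimension reduction for these filtrations [1, 6] and approximates the maximum of $\mathrm{KDE}_P$ [11]. We know of no other proof of either theorem.

### 1.3 Our Results

We prove that $d^K_\mu$ is distance-like (Lemma 2.1), and then the two main theorems of [12, 14] in the following forms.

**Theorem A** (Reconstruction). *Let $\varepsilon>0$ and $\alpha\in(0,1]$. Suppose $\|d^K_\mu-d^K_\nu\|_\infty\le\varepsilon$ and $\mathrm{reach}_\alpha(d^K_\mu)\ge R$. Then $(d^K_\mu)^\eta$ and $(d^K_\nu)^r$ are isotopic whenever $0<\eta<R$ and $4\varepsilon/\alpha^2\le r\le R-3\varepsilon$.*

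This implies [12, Theorem 4.2], which also assumes $\varepsilon\le R/(5+4/\alpha^2)$ and concludes homotopy equivalence. The version in [14] is the case $\alpha=1$. We deduce Theorem A from Theorem 4.3, which only excludes $\alpha$-critical points near the level $r$.

**Theorem B** (Weighted Rips approximation). *Suppose a finite set $Q$ contains a point $q$ with $d^K_\mu(q)\le\lambda\min d^K_\mu$, where $\lambda\ge1$. Then, in every degree,*

$$d_B^{\ln}\bigl(\mathrm{Dgm}(d^K_\mu),\ \mathrm{Dgm}(\{R_t(Q,d^K_\mu)\})\bigr)\le\ln\max\{\lambda,\sqrt3\}.$$

For $\mu=P$ and $Q=P\cup\{\hat p_+\}$, this gives $\ln\sqrt3$ when $\delta=1/2$, and at most $\ln16$ for every $\delta\le15$. Section 3 constructs a point with $\lambda=4$ for every $P$, so the constructive statement does not depend on the algorithm of [12] either.

Section 5, which is not needed for these theorems, proves the two remaining stability theorems of [14]. Apart from (2), we use only textbook analysis and topology.

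## 2 The Distance-Like Properties

The triangle inequality for $\mu$, $x$ and $y$ reads

$$|d^K_\mu(x)-d^K_\mu(y)|\ \le\ D_K(x,y)\ \le\ d^K_\mu(x)+d^K_\mu(y). \tag{3}$$

**Lemma 2.1.** *For all measures $\mu$ and $\nu$:*

- **(K1)** *$d^K_\mu$ is $1$-Lipschitz.*
- **(K2)** *$(d^K_\mu)^2$ is smooth with Hessian at most $2I$, so $(d^K_\mu)^2-\|\cdot\|^2$ is concave.*
- **(K3)** *$d^K_\mu$ is a proper map into $[0,c_\mu)$. That is, $(d^K_\mu)^r$ is compact for $r<c_\mu$.*
- **(K4)** *$\|d^K_\mu-d^K_\nu\|_\infty\le D_K(\mu,\nu)$.*

*Proof.* (K1) follows from (3) and (1), and (K4) is the triangle inequality.

Every derivative of $K$ is bounded, so we may differentiate $\mathrm{KDE}_\mu$ under the integral sign. With $v=x-p$, the Hessian of $-2K(p,\cdot)$ at $x$ is
$$2e^{-\|v\|^2/2\sigma^2}\bigl(I-vv^{\mathsf T}/\sigma^2\bigr)\preceq2I.$$
Integrating over $p$ gives (K2).

Finally, $\mathrm{KDE}_\mu$ is positive, and it tends to $0$ at infinity by dominated convergence. This gives (K3). ∎

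By (K3), $d^K_\mu$ attains its minimum $m$ at some point $p_+$. By (K2) and Taylor's theorem, a point $x$ with $d^K_\mu(x)>0$ is $\alpha$-critical exactly when $\|\nabla d^K_\mu(x)\|\le\alpha$.

## 3 Approximating the Minimum of the Kernel Distance

To approximate $p_+$, we take one gradient step from each data point and keep the best result. The step is an unnormalized form of the mean shift of Fukunaga and Hostetler [8]. Lee et al. [11] also use a single mean shift step, to lift an approximate mode from a projection.

**Theorem 3.1.** *Let $P\subset\mathbb R^d$ have $n$ points, and put $T(p)=p+\nabla\mathrm{KDE}_P(p)$. Let $\hat p_+$ minimize $d^K_P$ over $T(P)$. Then $d^K_P(\hat p_+)\le4\min d^K_P$, and $\hat p_+$ can be found with $O(n^2d)$ arithmetic operations and exponentials.*

*Proof.* Each of the $n$ candidates takes $O(nd)$ operations to construct and to evaluate under $\mathrm{KDE}_P$. This gives the running time.

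Let $m=d^K_P(p_+)$ be the minimum, and set
$$h(y)=K(p_+,y)-\mathrm{KDE}_P(y)=\langle\phi(p_+)-\Phi(P),\ \phi(y)\rangle .$$
By Cauchy–Schwarz and (1), $|h|\le\sigma m$ and $h$ is $m$-Lipschitz.

Let $p\in P$ be nearest to $p_+$, and put $\theta=1-e^{-\|p_+-p\|^2/2\sigma^2}$. Since $\mathrm{KDE}_P(p_+)\le K(p,p_+)$, we have $\sigma^2\theta\le h(p_+)\le\sigma m$, so $\theta\le m/\sigma$. Moreover,
$$\nabla h(p)=(1-\theta)(p_+-p)-\nabla\mathrm{KDE}_P(p)=p_+-T(p)-\theta\,(p_+-p).$$
Therefore $\|p_+-T(p)\|\le m+m\|p_+-p\|/\sigma$.

If $\|p_+-p\|\le2\sigma$, then (K1) gives $d^K_P(T(p))\le m+3m$. Otherwise $m\ge\sigma\theta>\sigma/2$, and $d^K_P<\sqrt2\,\sigma<4m$ everywhere. ∎

## 4 Reconstruction and Topological Estimation

### 4.1 Isotopic Reconstruction using $d^K_\mu$

We start with a standard fact of differential topology (see, e.g., [10, Lemma C.1]) and include its proof.

**Lemma 4.1.** *Let $F:[0,1]\times\mathbb R^d\to\mathbb R$ be smooth. Suppose its zero set $Z$ is compact and $\nabla_xF\ne0$ on $Z$. Then $\{F(0,\cdot)\le0\}$ and $\{F(1,\cdot)\le0\}$ are isotopic.*

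*Proof.* Choose a smooth function $\chi$ that equals $1$ near $Z$ and has compact support in $\{\nabla_xF\ne0\}$. The time-dependent vector field $-\chi\,\partial_tF\,\nabla_xF/\|\nabla_xF\|^2$ is smooth and compactly supported, so it generates an isotopy of $\mathbb R^d$.

Along a trajectory, $\frac{d}{dt}F=(1-\chi)\,\partial_tF$, which vanishes near $Z$. The set of times at which $F=0$ is thus both open and closed in $[0,1]$. Hence the sign of $F$ is constant along each trajectory. ∎

**Theorem 4.2** (Isotopy lemma). *Let $0<r_1<r_2<c_\mu$. If no critical point of $d^K_\mu$ has its value in $[r_1,r_2]$, then the sets $(d^K_\mu)^r$ with $r\in[r_1,r_2]$ are all isotopic.*

*Proof.* Apply Lemma 4.1 to $F(t,x)=d^K_\mu(x)^2-((1-t)r_1+tr)^2$. Its zero set is compact by (K3). ∎

The restriction to levels below $c_\mu$ is the one that [12, 14] impose for properness.

**Theorem 4.3** (Reconstruction at one level). *Let $f=d^K_\mu$ and $g=d^K_\nu$ satisfy $\|f-g\|_\infty\le\varepsilon$, where $\varepsilon>0$. Let $\alpha\in(0,1]$ and $4\varepsilon/\alpha^2\le r<c_\mu-\varepsilon$. If $\|\nabla f\|>\alpha$ wherever $r-\varepsilon\le f<r+3\varepsilon$, then $(f)^r$ and $(g)^r$ are isotopic.*

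The closing estimate in the proof is the one behind critical point stability in [3, 4]. We obtain it by a penalized maximization, in the manner of Ekeland [7], and apply it along the whole segment from $f^2$ to $g^2$.

*Proof.* Put $u_t=(1-t)f^2+tg^2$. By (K2), $u_t$ is smooth with Hessian at most $2I$. Since $\sqrt{u_t}$ lies between $f$ and $g$, we have $|\sqrt{u_t}-f|\le\varepsilon$. The zero set of $F(t,x)=u_t(x)-r^2$ is therefore a closed subset of the compact set $[0,1]\times(f)^{r+\varepsilon}$. By Lemma 4.1, it suffices to rule out a pair $(t,x)$ with $u_t(x)=r^2$ and $\nabla u_t(x)=0$.

Given such a pair, let $y$ maximize $f(y)-\alpha\|y-x\|$ over the closed set $(f)^{r+3\varepsilon}$. This set contains $x$, and a maximizer exists because $f$ is bounded and continuous. Comparing $y$ with $x$ gives
$$f(y)-\alpha\|y-x\|\ \ge\ f(x)\ \ge\ r-\varepsilon .$$
If $f(y)<r+3\varepsilon$, then $\|\nabla f(y)\|>\alpha$, and a short step along $\nabla f(y)$ would improve on $y$. So $f(y)=r+3\varepsilon$, and consequently $\|y-x\|\le4\varepsilon/\alpha$. Taylor's theorem at $x$ now gives
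$$(r+2\varepsilon)^2\ \le\ u_t(y)\ \le\ r^2+\|y-x\|^2\ \le\ r^2+16\varepsilon^2/\alpha^2\ \le\ r^2+4\varepsilon r ,$$
which is impossible for $\varepsilon>0$. ∎

*Proof of Theorem A.* Let $f=d^K_\mu$. The reach hypothesis says that $\|\nabla f\|>\alpha$ wherever $0<f<R$. At infinity, $f\to c_\mu$ from below, and $\nabla f=-\nabla\mathrm{KDE}_\mu/f\to0$ by dominated convergence. Hence $R<c_\mu$.

Since $[r-\varepsilon,r+3\varepsilon)\subset(0,R)$, Theorem 4.3 shows that $(d^K_\nu)^r$ is isotopic to $(f)^r$. By Theorem 4.2, $(f)^r$ is isotopic to $(f)^\eta$. ∎

**Remark.** Theorem 4.3 is the form to use in applications. Unless $\mu$ is a Dirac mass, the minimum $m$ is positive and $p_+$ is critical. The reach hypothesis of [12, 14] then forces $R\le m$, so the two sets being compared are empty. In contrast, Theorem 4.3 applies at every regular value $r\in(m,c_\mu)$, once $\alpha$ and then $\varepsilon$ are chosen small enough.

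### 4.2 Estimating the Persistence Diagram of $d^K_\mu$

We show that, in both filtrations, every feature but one dies by three times its birth value. The two diagrams can then be matched directly.

**Lemma 4.4.** *Let $F_t$ be either $(d^K_\mu)^t$ or $R_t(Q,d^K_\mu)$. If $F_t\neq\emptyset$, then $F_t\subset C\subset F_{3t}$ for some contractible space $C$.*

*Proof.* For the sublevel sets, pick $x_0\in F_t$. By (3),
$$(d^K_\mu)^t\ \subset\ \{x: D_K(x_0,x)\le2t\}\ \subset\ (d^K_\mu)^{3t},$$
and the middle set is convex.

For the Rips complexes, let $q$ and $q'$ be vertices of $F_t$. By (3), $D_K(q,q')^2+d^K_\mu(q)^2\le5t^2$, so $q'\in B_q(3t)\cap B_{q'}(3t)$. Thus $F_{3t}$ contains the full simplex on the vertices of $F_t$. ∎

*Proof of Theorem B.* We first check that both filtrations are tame. The Rips complexes are finite. For the sublevel sets, let $s<t$. If $t\ge c_\mu$, then $(d^K_\mu)^t=\mathbb R^d$. Otherwise $(d^K_\mu)^s$ is compact. Take a grid of closed cubes of diameter $t-s$. Those that meet $(d^K_\mu)^s$ form a finite complex, which lies in $(d^K_\mu)^t$ by (K1). In either case the induced maps have finite rank.

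Now let $\{F_t\}$ be either filtration, and let $a\ge0$ be the first value with $F_a\ne\emptyset$. By (2), no point of the diagram has $b<a$. By Lemma 4.4, for $s>a$ and $t\ge3s$ the map $H_k(F_s)\to H_k(F_t)$ has rank $1$ if $k=0$ and rank $0$ otherwise. So (2) gives two facts for each $s>a$:

1. Over all degrees, at most one point has $b<s$ and $e>3s$.
2. For every $t\ge3s$, some point of degree $0$ has $b\le s$ and $e\ge t$.

Let $s\downarrow a$ and $t\to\infty$ in the second fact. By the first fact, applied at $a+1$, the resulting points eventually coincide. Hence $(a,\infty)$ is a point of degree $0$. Every other point $(b,e)$ has $e\le3b$, since otherwise the first fact would fail for $s$ slightly above $b$.

Match all these other points to the diagonal, each at cost $\frac12\ln(e/b)\le\ln\sqrt3$. There remain the point $(m,\infty)$ for the sublevel sets and the point $(\min_Qd^K_\mu,\infty)$ for the Rips complexes. Since $m\le\min_Qd^K_\mu\le\lambda m$, matching these two costs at most $\ln\lambda$. (If $m=0$, they coincide.) ∎

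Combining Theorem B with Theorem 3.1 gives the constructive statement.

**Corollary 4.5.** *For every set $P$ of $n$ points in $\mathbb R^d$, one can find in $O(n^2d)$ operations a point $\hat p_+$ such that $\hat P_+=P\cup\{\hat p_+\}$ satisfies*
$$d_B^{\ln}\bigl(\mathrm{Dgm}(d^K_P),\ \mathrm{Dgm}(\{R_t(\hat P_+,d^K_P)\})\bigr)\le\ln4 .$$

**Remark.** The proof also shows the limits of such bounds. The one-point set $Q=\{p_+\}$ already achieves $\ln\sqrt3$. A guarantee on the logarithmic scale must therefore be smaller than $\ln\sqrt3$ to certify any feature other than the first connected component.

## 5 Further Stability Properties

It is shown in [12, 14] that $\lim_{\sigma\to\infty}D_K(\mu,\nu)\le W_2(\mu,\nu)$, where $W_2$ is the Wasserstein distance, and that $d^K_\mu(x)$ is $(18/e^3+8/e+2)$-Lipschitz in $\sigma$. The first inequality holds without the limit. This is known, and follows from the coupling bound of Sriperumbudur et al. [13]; see also [9].

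**Theorem 5.1.** *For every $\sigma>0$, $D_K(\mu,\nu)\le W_2(\mu,\nu)$.*

*Proof.* For any coupling $\pi$ of $\mu$ and $\nu$, Jensen's inequality and (1) give
$$D_K(\mu,\nu)^2=\Bigl\|\int(\phi(x)-\phi(y))\,d\pi\Bigr\|^2\le\int\|x-y\|^2\,d\pi .\qquad∎$$

**Theorem 5.2.** *For fixed $\mu$ and $x$, the value $d^K_\mu(x)$ is $2$-Lipschitz in $\sigma$.*

*Proof.* Write $d^K_\mu(x)^2=A-B$, where
$$A=\int D_K(p,x)^2\,d\mu(p),\qquad B=\tfrac12\iint D_K(p,q)^2\,d\mu(p)\,d\mu(q).$$
Then $0\le B\le A=2\langle\phi(x)-\Phi(\mu),\phi(x)\rangle\le2\sigma\,d^K_\mu(x)$. With $s=\|p-q\|^2/2\sigma^2$, we have
$$\partial_\sigma D_K(p,q)^2=4\sigma\bigl(1-(1+s)e^{-s}\bigr)\in\bigl[0,\ 2D_K(p,q)^2/\sigma\bigr].$$
So $\partial_\sigma A$ and $\partial_\sigma B$ both lie in $[0,2A/\sigma]$, and $|\partial_\sigma(d^K_\mu(x)^2)|\le4\,d^K_\mu(x)$. Hence $|\partial_\sigma d^K_\mu(x)|\le2$ wherever $d^K_\mu(x)>0$.

If $d^K_\mu(x)=0$ for some $\sigma$, then $A=0$. In that case $\mu$ is the Dirac mass at $x$, and $d^K_\mu(x)=0$ for all $\sigma$. ∎
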